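\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bU}{\boldsymbol{U}}

\begin{document}

\title{The sample complexity of recovering latent probabilities in high-dimensional copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized Farlie-Gumbel-Morgenstern (GFGM) copula is specified by the $2^d$ probabilities of a latent Bernoulli vector. We ask how many observations are needed to estimate these probabilities with a small additive error. We treat any finite number of latent states and any known, uniformly linearly independent conditional densities, which may differ between coordinates. This is the population recovery problem for a general memoryless channel. A univariate testing problem determines the logarithm of the sample complexity up to a constant factor if there are two states, or if the likelihood ratios have a bounded moment of order greater than one. It does so up to a logarithmic factor otherwise. For GFGM copulas with common shape $p$ and a fixed accuracy, the logarithm has order $d^{1/3}$ if $p<1/2$ and $(d/\log d)^{1/3}$ if $p\geq 1/2$. The corresponding worst-case rates are attained from ranks alone when $p$ is only known to lie in a compact interval, provided that the accuracy is not exponentially small in $d$. Finally, for step densities shared by all coordinates, we show that there are exactly three regimes. One of them cannot occur with two states.
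\end{abstract}

\textbf{Keywords: Generalized Farlie-Gumbel-Morgenstern copulas, latent variables, Coxian distributions, population recovery, minimax estimation}

\section{Introduction}\label{sec:intro}

Latent discrete vectors offer a convenient way to build copulas in high dimensions. The authors of \cite{BCM} show that Farlie-Gumbel-Morgenstern (FGM) copulas correspond to symmetric Bernoulli vectors. In \cite{BCLM}, the symmetry is removed. Given a Bernoulli vector $\bI$ with means $p_1,\dots,p_d$, and standard uniform random variables $V_j,W_j$ that are independent of $\bI$ and of each other, the vector with components
\begin{equation}\label{eq:gfgm}
U_j=V_j^{1-p_j}W_j^{I_j},\qquad j\in\{1,\dots,d\},
\end{equation}
has uniform margins. Its distribution function is a generalized FGM (GFGM) copula. The same paper proposes to replace the underlying Coxian-2 distribution by distributions with more phases, and \cite{BW} extends the Bernoulli construction to Sarmanov copulas.

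The appeal of these models is that one interprets the dependence through the probability mass function (pmf) of $\bI$. Its large atoms are the dominant scenarios of the model, and the atom at $\boldsymbol 0$ is, up to a known factor, the coefficient of the joint upper tail. This raises a basic question: can the pmf be recovered from data? One may estimate the natural parameters of an FGM copula, see \cite{OK}, but there are $2^d-d-1$ of them, and those of high order are almost invisible. For instance, the two densities $1\pm\prod_j(1-2u_j)$ are at total variation distance $2^{-d}$, although their latent pmfs have disjoint supports. Recovery in total variation thus needs exponentially many observations. We study recovery of each latent probability with an additive error $\delta$, without any structural assumption on the pmf.

In learning theory, this task is called population recovery \cite{DRWY,WY}. Its complexity is known for two basic channels. If the bits are erased independently, a number of observations polynomial in $1/\delta$ suffices for each probability, whatever the dimension \cite{MS}. If they are flipped independently, the number is $\exp\{\Theta(d^{1/3}\log^{2/3}(1/\delta))\}$ once $d$ is at least of order $\log(1/\delta)$. The sharp results for both channels are due to \cite{DOS} and \cite{PSW}, which are the works closest to ours. See also \cite{FO} for the Z-channel and \cite{DST} for pmfs with few atoms. One can degrade the observations in \eqref{eq:gfgm} to flipped bits and apply these results. However, this gives no lower bound, and we will see that it is suboptimal even for FGM copulas. To our knowledge, no characterization is available for general channels.

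The objective of this paper is to provide one. Let $v_j(a,t)$ be the smallest second moment, under state $a$, at which a test based on $U_j$ can have advantage $t$ against the least favourable other state. Theorem \ref{thm:main} compares the logarithm of the number of observations needed to estimate $\Pr(\bI=\bi)$ with
\begin{equation}\label{eq:K}
K(\bi,\delta)=\inf_{0<t\leq1}\left\{\frac{\log(1/\delta)}{t}+\sum_{j=1}^d v_j(i_j,t)\right\}.
\end{equation}
We assume that the conditional densities are uniformly linearly independent and that the latent margins are bounded away from zero. The two quantities then agree up to a constant factor for all two-state models, and for all models whose likelihood ratios have a bounded moment of order greater than one. In the remaining cases, they agree up to a logarithmic factor, which is sometimes necessary. The result is uniform in the dimension, the outcome $\bi$ and small $\delta$, and the coordinates may have different conditional densities.

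Three consequences follow. First, the FGM copula is a critical point of the GFGM family. The rate changes at $p=1/2$, and for $p>1/2$ the exponent of $d$ for the joint tail coefficient drops from $1/3$ to $(1-p)/(2-p)$. Second, the estimator is very sensitive to the conditional densities, yet neither unknown margins nor an unknown common shape changes the worst-case rate, as long as $\delta$ is not exponentially small in $d$. Third, among channels with finite output, there is exactly one regime besides those of erasures and bit flips. It needs at least three latent states, and its sample complexity is polynomial in $d$ with a degree of order $\log(1/\delta)$.

We take from \cite{MS,DOS,PSW} the idea of estimating a generating function near one and extrapolating it to zero, and from \cite{DOS,PSW} the use of polynomials with a zero of high order for lower bounds. Both are designed for a single count, the Hamming distance to $\bi$. We add an extrapolation in two complex variables, which handles states that are visible to different degrees, and a grouping argument, which handles unequal coordinates and unbounded likelihood ratios.

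The paper is organized as follows. Section \ref{sec:prelim} defines the model and studies the univariate tests. Section \ref{sec:main} proves the main theorem. Section \ref{sec:gfgm} treats GFGM and Coxian copulas, and Section \ref{sec:supports} treats conditional densities with unequal supports. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Bold letters denote vectors of dimension $d\geq2$. The latent states form the set $\mathcal A=\{0,\dots,k-1\}$, with $k\geq 2$. Throughout, $L=\log(1/\delta)$. We write $x\lesssim y$ if $x\leq Ay$ for a constant $A$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Constants never depend on $d$, $\delta$ or $\bi$. The point mass at $a$ is $e_a$.

\subsection{Copulas with a latent discrete vector}

For each coordinate $j$, fix densities $g_{j,a}$ on $[0,1]$ and probabilities $\pi_{j,a}$, for $a\in\mathcal A$, such that $\sum_a\pi_{j,a}g_{j,a}=1$. We call $(g_{j,a})_{a\in\mathcal A}$ the $j$th \emph{kernel}, and write $E_{j,a}[\psi]=\int\psi g_{j,a}$. Let $\mathcal F$ be the set of all pmfs on $\mathcal A^d$ with margins $(\pi_{j,a})$. If $\bI$ has pmf $f\in\mathcal F$ and, given $\bI$, the $U_j$ are independent with densities $g_{j,I_j}$, then $\bU$ has the copula density
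\begin{equation}\label{eq:density}
c_f(\boldsymbol u)=\sum_{\bi\in\mathcal A^d}f(\bi)\prod_{j=1}^d g_{j,i_j}(u_j).
\end{equation}
We also use \eqref{eq:density} when $f$ is a signed measure.

\begin{assumption}\label{as:basic}
For a constant $B$, we have $\pi_{j,a}\geq1/B$, and there are functions $\chi_{j,b}$ such that $|\chi_{j,b}|\leq B$ and $E_{j,a}[\chi_{j,b}]=1_{\{a=b\}}$, for all $j$, $a$ and $b$.
\end{assumption}

Assumption \ref{as:basic} is in force throughout, and it implies $B\geq2$. If all coordinates share one kernel and one margin, it only says that the weights are positive and the densities linearly independent. The next assumption is used only where stated.

\begin{assumption}\label{as:moment}
For some $\gamma>0$ and all $j$, $a$ and $b$, the density $g_{j,b}$ vanishes wherever $g_{j,a}$ does, and $E_{j,a}[(g_{j,b}/g_{j,a})^{1+\gamma}]\leq B$.
\end{assumption}

\begin{definition}
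Given the kernels, $n^*(\bi,\delta)$ is the least $n$ for which an estimator $\hat f$, based on $n$ independent copies of $\bU$, satisfies $\Pr(|\hat f(\bi)-f(\bi)|>\delta)\leq1/4$ for all $f\in\mathcal F$. We define $n^*(\delta)$ in the same way with the error $\max_{\bi}|\hat f(\bi)-f(\bi)|$.
\end{definition}

\subsection{Some univariate results}

We omit the index $j$ in this subsection. A \emph{test} is a measurable function $\psi:[0,1]\to[0,1]$. For $b\neq a$, define
$$v(a,b,t)=\min\left\{E_a[\psi^2]:\psi\text{ is a test and }E_b[\psi]-E_a[\psi]\geq t\right\},\qquad v(a,t)=\max_{b\neq a}v(a,b,t).$$
The value is $\infty$ if there is no such test. Otherwise, the minimum is attained by weak compactness. Put $t_0=1/(4kB^2)$. The test $t(B+\chi_b)$ shows that
\begin{equation}\label{eq:vupper}
v(a,t)\leq4B^2t^2,\qquad t\leq t_0.
\end{equation}
Since $v(a,t)$ is nondecreasing in $t$, restricting the infimum in \eqref{eq:K} to a fixed interval $(0,t_1]$ changes it by at most a constant factor.

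The first lemma describes two states that are costly to distinguish.

\begin{lemma}\label{lem:split}
Let $t\leq t_0$ and $v=v(a,b,t)>0$. Then $g_b-g_a=\sigma'+\sigma''$, where both terms integrate to zero, $\sigma''$ vanishes on $\{g_a=0\}$, and
$$\|\sigma'\|_1\leq2t,\qquad \int\frac{(\sigma'')^2}{g_a}\leq\frac{5B^2t^2}{v}.$$
\end{lemma}
\begin{proof}
Let $\sigma=g_b-g_a$. From $\int\chi_b\sigma=1$ we get $\int\sigma_+\geq1/(2B)>t$. Since $v>0$, we also have $\int_{\{g_a=0\}}g_b<t$. Let $\psi_\epsilon=\min(1,\epsilon\sigma_+/g_a)$, with the value one on $\{g_a=0\}$. By continuity, there is an $\epsilon>0$ with $\int\psi_\epsilon\sigma=t$. Hence
$$v\leq\int\psi_\epsilon^2g_a\leq\epsilon\int\psi_\epsilon\sigma_+=\epsilon t.$$
Let $S=\{\psi_\epsilon=1\}$ and $m=\int_S\sigma\in[0,t]$. Set $\sigma'=\sigma1_S-mg_a$ and $\sigma''=\sigma1_{S^c}+mg_a$. Then $\|\sigma'\|_1\leq2t$ and, since $\sigma_-\leq g_a$,
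$$\int\frac{(\sigma'')^2}{g_a}\leq\int_{S^c}\frac{\sigma_+^2+\sigma_-^2}{g_a}\leq\frac t\epsilon+1\leq\frac{t^2}{v}+1.$$
We conclude with \eqref{eq:vupper}.
\end{proof}

A bounded function $\varphi$ is a \emph{score} for the state $a$ if $E_a[\varphi]=0$ and, for each $b\neq a$, the \emph{gain} $t_b=E_b[\varphi]$ is positive and $E_b[\varphi^2]\leq t_b/4$. Gains are at most $1/4$, and a score multiplied by a number in $(0,1]$ is a score. For complex $\zeta$ with $|\zeta-1|\leq1/2$, expanding the square gives
\begin{equation}\label{eq:score}
E_a\left[|1-\zeta\varphi|^2\right]\leq1+\tfrac94E_a[\varphi^2],\qquad E_b\left[|1-\zeta\varphi|^2\right]\leq1-\tfrac7{16}t_b.
\end{equation}

\begin{lemma}\label{lem:score}
Let $t\leq t_0$. Suppose that, for each $b\neq a$, a test $\psi_b$ satisfies $E_b[\psi_b]-E_a[\psi_b]\geq t$ and $E_a[\psi_b^2]\leq v$. Then there is a score for $a$ with $E_a[\varphi^2]\leq k^2B^2v$ and
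$$\frac{t}{24k}\leq t_b\leq\sup\{E_b[\psi]:\psi\text{ is a test and }E_a[\psi]\leq t\},\qquad b\neq a.$$
\end{lemma}
\begin{proof}
If $v\geq t^2/(2k)^2$, take $\varphi=\frac{t}{24k}\sum_{b\neq a}\chi_b$. Its gains equal $t/(24k)$ and $|\varphi|\leq Bt/24$, which gives all the claims.

Otherwise, let $\psi=k^{-1}\sum_{b\neq a}\psi_b$. Then $E_a[\psi^2]\leq v$ and $m=E_a[\psi]\leq t/(2k)$. For $b\neq a$, the number $x_b=E_b[\psi]-m$ is at least $t/(2k)$, so
$$E_b[(\psi-m)^2]\leq E_b[|\psi-m|]\leq x_b+2m\leq3x_b.$$
The function $\varphi=(\psi-m)/12$ has the required properties.
\end{proof}

\section{Sample complexity of a latent probability}\label{sec:main}

This section proves the following theorem.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:basic}, there is a $\delta_0>0$ such that, for all $d\geq2$, $\bi\in\mathcal A^d$ and $0<\delta\leq\delta_0$, the quantity $K=K(\bi,\delta)$ in \eqref{eq:K} satisfies
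\begin{equation}\label{eq:general}
K\lesssim\log n^*(\bi,\delta)\lesssim K\log(e+d/K).
\end{equation}
If $k=2$, or if Assumption \ref{as:moment} holds, then
\begin{equation}\label{eq:sharp}
\log n^*(\bi,\delta)\asymp K.
\end{equation}
The constants and $\delta_0$ depend only on $k$ and $B$, and on $\gamma$ when Assumption \ref{as:moment} is used.
\end{theorem}

\begin{remark}
We make three comments on the scope of the theorem.
\begin{enumerate}
\item The proof does not use that the sample space is $[0,1]$ or that $U_j$ is uniform. The upper bounds do not use the margins of $\bI$, while the lower bound holds with these margins known. Hence the theorem also applies to unrestricted population recovery.
\item For GFGM copulas, $E[U_j\mid I_j=0]-E[U_j\mid I_j=1]=1/(4-2p_j)$, so one may take affine functions $\chi_{j,b}$ bounded by $4$. Thus \eqref{eq:sharp} holds uniformly over all shape vectors with entries in a compact subset of $(0,1)$.
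\item Theorem \ref{thm:three} will show that the logarithm in \eqref{eq:general} cannot be removed in general.
\end{enumerate}
\end{remark}

\subsection{Estimation}

We begin with an extrapolation formula. Its weights are classical in the linear approximation of bounded analytic functions, see \cite{Bab}. For $0<\tau\leq1/2$, an integer $D\geq1$ and a polynomial $G$, put $x=1-\tau$ and define
$$\Lambda_{\tau,D}G=\sum_{l=0}^{D-1}(x^l-x^{2D-l})\,b_l,\qquad\text{where}\qquad G\left(\frac{x-\xi}{1-x\xi}\right)=\sum_{l\geq0}b_l\xi^l.$$

\begin{lemma}\label{lem:extra}
We have $|G(0)-\Lambda_{\tau,D}G|\leq e^{-\tau D}\max_{|y|\leq1}|G(y)|$. For every $0<\rho\leq1/2$, the functional $\Lambda_{\tau,D}$ is integration against a complex measure of total variation at most $\rho^{-D}$ on the disc $\{|y-x|\leq4\tau\rho\}$.
\end{lemma}
\begin{proof}
The map $m(\xi)=(x-\xi)/(1-x\xi)$ preserves the unit disc, and $G(0)=G(m(x))=\sum_lb_lx^l$. The Poisson integral of $\xi^{-D}G(m(\xi))$ at the point $x$ equals $\sum_lb_lx^{|l-D|}$, and its modulus is at most $\max_{|y|\leq 1}|G(y)|$. Multiplying this sum by $x^D$ gives $G(0)-\Lambda_{\tau,D}G$.

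For the second claim, express $b_l$ by Cauchy's formula on $|\xi|=\rho$. On that circle, $|m(\xi)-x|=\rho(1-x^2)/|1-x\xi|\leq4\tau\rho$. The weights lie in $[0,1]$ and $\sum_{l<D}\rho^{-l}\leq\rho^{-D}$.
\end{proof}

Let $\varphi_j$ be a score for the state $i_j$ in coordinate $j$, with gains $t_{j,b}$, and let $V=\sum_jE_{j,i_j}[\varphi_j^2]$. One extrapolation suffices when the gains are equal.

\begin{proposition}\label{prop:one}
If all gains equal $\tau$, then the statistic
\begin{equation}\label{eq:T}
T=\Lambda_{\tau,D}\left[y\mapsto\prod_{j=1}^d\left(1-\frac{1-y}{\tau}\varphi_j(U_j)\right)\right]
\end{equation}
satisfies $|E[T]-f(\bi)|\leq e^{-\tau D}$ and $E[T^2]\leq64^De^{3V}$.
\end{proposition}
\begin{proof}
Given $\bI$, the $j$th factor has mean $1$ if $I_j=i_j$ and mean $y$ otherwise. The product thus has mean $E[y^N]$, where $N=\#\{j:I_j\neq i_j\}$. This polynomial is bounded by one on the unit disc and equals $f(\bi)$ at zero, so Lemma \ref{lem:extra} bounds the bias. Next, take $\rho=1/8$ in that lemma. On the resulting disc, $\zeta=(1-y)/\tau$ satisfies $|\zeta-1|\leq1/2$. By \eqref{eq:score}, the product has second absolute moment at most $e^{3V}$. Minkowski's inequality completes the proof.
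\end{proof}

With three or more states, it may be too costly to equalize the gains. A first extrapolation then only reaches a point inside the polydisc, and we need a second one to go from there to the origin.

\begin{proposition}\label{prop:two}
Suppose that all gains lie in $[\tau,s]$, with $s\leq1/4$, and let $\theta=\tau/(2s)$. For integers $D_1,D_2\geq1$ and $0<\rho\leq1/(32kB)$, there is a real statistic $T$ such that
$$|E[T]-f(\bi)|\leq e^{-\theta D_2}+16^{D_2}e^{-2sD_1},\qquad E[T^2]\leq64^{D_1}\rho^{-2D_2}\exp(5V+50k^2B^2d\rho^2).$$
\end{proposition}
\begin{proof}
Let $\theta_{j,b}=t_{j,b}/(2s)\in[\theta,1/2]$ and
$$X_j(y,w)=1-\frac{1-y}{2s}\varphi_j(U_j)+(1-y)^2(w-1+\theta)\sum_{b\neq i_j}\frac{1-\theta_{j,b}}{1-\theta}\chi_{j,b}(U_j).$$
Define $T$ by applying $\Lambda_{2s,D_1}$ in $y$ and $\Lambda_{\theta,D_2}$ in $w$ to $\prod_jX_j(y,w)$. The conditional mean of $X_j$ is $1$ given $I_j=i_j$. Given $I_j=b\neq i_j$, it is
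$$z_{j,b}(y,w)=1-\theta_{j,b}(1-y)+(1-y)^2(w-1+\theta)\frac{1-\theta_{j,b}}{1-\theta}.$$
Let $Q(y,w)=E[\prod_jX_j(y,w)]$. Since $z_{j,b}(0,w)=w(1-\theta_{j,b})/(1-\theta)$, we have $Q(0,0)=f(\bi)$ and $|Q(0,w)|\leq1$ for $|w|\leq1$.

For $|y|\leq1$, we have $2\operatorname{Re}(1-y)\geq|1-y|^2$, hence
$$|1-\theta_{j,b}(1-y)|\leq\sqrt{1-\theta_{j,b}(1-\theta_{j,b})|1-y|^2}\leq1-\theta_{j,b}|1-y|^2/4.$$
It follows that $|z_{j,b}|\leq1$, and so $|Q|\leq1$, whenever $|y|\leq1$ and $|w-1+\theta|\leq\theta/4$. By Lemma \ref{lem:extra} with radius $1/16$, the polynomial $G(y)=\Lambda_{\theta,D_2}Q(y,\cdot)$ is bounded by $16^{D_2}$ on the unit disc. Two more applications of that lemma give
$$|G(0)-f(\bi)|\leq e^{-\theta D_2},\qquad|E[T]-G(0)|\leq16^{D_2}e^{-2sD_1}.$$

For the second moment, represent the two functionals with radii $1/8$ and $\rho$. Then $\zeta=(1-y)/(2s)$ satisfies $|\zeta-1|\leq1/2$, and the last term of $X_j$ has modulus at most $9s^2\cdot4\theta\rho\cdot kB\leq5kB\tau\rho$. Given $I_j=i_j$, both random terms are centred, so
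$$E_{j,i_j}[|X_j|^2]\leq1+5E_{j,i_j}[\varphi_j^2]+50k^2B^2\rho^2.$$
Given $I_j=b\neq i_j$, \eqref{eq:score} yields $E_{j,b}[|X_j|^2]^{1/2}\leq1-7\tau/32+5kB\tau\rho\leq1$. We conclude by conditional independence and Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Choose $t\leq t_0$ such that $K'=L/t+\sum_jv_j(i_j,t)\asymp K$. Lemma \ref{lem:score} provides scores with gains at least $\tau=t/(24k)$ and $V\lesssim K$. If a statistic $T$ has bias at most $\delta/2$, then averaging and Chebyshev's inequality give $n^*(\bi,\delta)\leq\lceil16E[T^2]/\delta^2\rceil$, with $E[T^2]$ replaced by its upper bound.

If $k=2$, each score has a single gain, which we scale down to $\tau$. Proposition \ref{prop:one} with $D=\lceil(L+1)/\tau\rceil$ gives $\log n^*(\bi,\delta)\lesssim K$.

In general, let $s$ be the largest gain and apply Proposition \ref{prop:two} with
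$$D_2=\left\lceil\frac{L+2}{\theta}\right\rceil,\qquad D_1=\left\lceil\frac{L+2+3D_2}{2s}\right\rceil,\qquad\rho=\frac{\min(1,\sqrt{K'/d})}{32kB}.$$
The bias is at most $2e^{-2}\delta<\delta/2$. Since $D_2\lesssim sK$ and $D_1\lesssim K$, we obtain
\begin{equation}\label{eq:refined}
\log n^*(\bi,\delta)\lesssim K\left\{1+s\log(e+d/K')\right\},
\end{equation}
which proves the upper bound in \eqref{eq:general}.

Under Assumption \ref{as:moment}, put $\beta=\gamma/(1+\gamma)$. H\"older's inequality gives $E_{j,b}[\psi]\leq BE_{j,a}[\psi]^\beta$ for every test. Hence $s\leq Bt^\beta$, by Lemma \ref{lem:score}. The same inequality gives $v_j(i_j,t)\geq(t/B)^{2/\beta}$, so $d/K'\leq(B/t)^{2/\beta}$. The braces in \eqref{eq:refined} are therefore bounded.
\end{proof}

\subsection{Lower bound}

We first reduce the problem to the construction of a signed measure.

\begin{lemma}\label{lem:twopoint}
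Let $\Delta$ be a signed measure on $\mathcal A^d$ whose univariate margins vanish, with $\|\Delta\|_1\leq1$ and $|\Delta(\bi)|>2B\delta$. Then $n^*(\bi,\delta)\geq B/\|c_\Delta\|_1$.
\end{lemma}
\begin{proof}
The positive and negative parts $\Delta_\pm$ have the same margins. Since $\pi_{j,a}\geq1/B$, there is a nonnegative product measure $R$ such that both $f_\pm=\Delta_\pm/B+R$ belong to $\mathcal F$. Their values at $\bi$ differ by more than $2\delta$. A successful estimator thus forces a total variation distance of at least $1/2$ between the two laws of the sample. This distance is at most $n\|c_\Delta\|_1/(2B)$.
\end{proof}

Next, we bound a perturbation placed on a random set of coordinates.

\begin{lemma}\label{lem:sym}
Let $h_1,\dots,h_M$ be densities, possibly on different spaces, and let $\sigma_m=\sigma_m'+\sigma_m''$. Assume that $\|\sigma_m'\|_1\leq\alpha$, that $\sigma_m''$ integrates to zero and vanishes on $\{h_m=0\}$, and that $\int(\sigma_m'')^2/h_m\leq\beta^2$. For $1\leq s\leq M/2$, the function
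$$H_s=\binom Ms^{-1}\sum_{|S|=s}\prod_{m\in S}\sigma_m\prod_{m\notin S}h_m$$
on the product space satisfies $\|H_s\|_1\leq(\alpha+\beta\sqrt{2s/M})^s$.
\end{lemma}
\begin{proof}
Expand each $\sigma_m$. The terms with $u$ factors $\sigma''$ sum to $\binom su$ times an average over disjoint sets $S'$ and $S''$, of sizes $s-u$ and $u$, that carry the factors $\sigma'$ and $\sigma''$. Fix $S'$. Under $\prod_{m\notin S'}h_m$, the functions $\prod_{m\in S''}\sigma_m''/h_m$ are orthogonal. Their average has $L^1$ norm at most
$$\beta^u\binom{M-s+u}{u}^{-1/2}\leq\beta^u(2s/M)^{u/2}.$$
The factors in $S'$ contribute at most $\alpha^{s-u}$. Summing over $u$ gives the result.
\end{proof}

We also use the degree bound for the OR function of \cite{BCWZ}, see also \cite{dW}. It states that there is an absolute constant $c>0$ with the following property. If $2^{-D}\leq\eta\leq1/3$ and a real polynomial $P$ satisfies $|P(l)-1_{\{l=0\}}|\leq\eta$ for $l=0,\dots,D$, then $\deg P\geq c\sqrt{D\log(1/\eta)}$.

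Put $A_0=\max(1,c^{-2})$, and let $\eta\leq1/3$. Take an integer $r\geq2\log(1/\eta)$ and $D=\lceil A_0r^2/\log(1/\eta)\rceil$. Then no such $P$ has degree less than $r$. By linear programming duality, there are real numbers $a_0,\dots,a_D$ with
\begin{equation}\label{eq:dual}
\sum_{l=0}^D|a_l|=1,\qquad a_0>\eta,\qquad\sum_{l=0}^Da_l\binom ls=0\quad\text{for }0\leq s<r.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Take $\delta_0$ small enough that $12B\delta\leq1$ and that $\eta=2B\delta$ satisfies $L/2\leq\log(1/\eta)\leq L$. For any $b_1\neq i_1$ and $b_2\neq i_2$, apply Lemma \ref{lem:twopoint} to
$$3B\delta\,(e_{i_1}-e_{b_1})\otimes(e_{i_2}-e_{b_2})\otimes e_{i_3}\otimes\dots\otimes e_{i_d}.$$
This gives $n^*(\bi,\delta)\geq1/(12\delta)$, hence $\log n^*(\bi,\delta)\gtrsim L$. Let $\epsilon\leq t_0$ be a small constant depending only on $k$ and $B$. We may now assume that $\epsilon K\geq2L$.

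Set $t=2L/K\leq t_0$ and $r=\lceil\epsilon K\rceil$, and take $D$ and $(a_l)$ as in \eqref{eq:dual}. Then $r\geq 2$ and
\begin{equation}\label{eq:Dt}
Dt\leq\frac{4A_0r^2}{L}\,t\leq32A_0\epsilon^2K.
\end{equation}
Write $v_j=v_j(i_j,t)$, and choose $b_j\neq i_j$ attaining this maximum. By the definition of $K$, we have $\sum_jv_j\geq K/2$.

\emph{Grouping the coordinates.} Let $M=2D$ and $h=K/(8D)$. By \eqref{eq:vupper} and \eqref{eq:Dt}, each $v_j$ is at most $h$ if $\epsilon$ is small. Discard the coordinates with $v_j=0$, and add the others to a group until the sum of their $v_j$ reaches $h$. Each completed group has sum at most $2h$, and $\sum_jv_j\geq2Mh$. We thus obtain disjoint groups $G_1,\dots,G_M$ with sums $w_m\geq h$.

To \emph{switch} the group $G_m$, choose $j\in G_m$ with probability $v_j/w_m$ and replace $i_j$ by $b_j$. This changes the density of the observations in the group from $h_m=\prod_{j\in G_m}g_{j,i_j}$ to $h_m+\sigma_m$, where
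$$\sigma_m=\sum_{j\in G_m}\frac{v_j}{w_m}(g_{j,b_j}-g_{j,i_j})\prod_{j'\in G_m\setminus\{j\}}g_{j',i_{j'}}.$$
Split each difference by Lemma \ref{lem:split}. The second parts, divided by $h_m$, are orthogonal under $h_m$. Hence Lemma \ref{lem:sym} applies with $\alpha=2t$ and $\beta^2=5B^2t^2/h$, because
$$\sum_{j\in G_m}\frac{v_j^2}{w_m^2}\cdot\frac{5B^2t^2}{v_j}=\frac{5B^2t^2}{w_m}.$$
It gives $\|H_s\|_1\leq(2t+7Bt\sqrt{s/K})^s$ for $1\leq s\leq D$.

\emph{The signed measure.} Let $\mu_l$ be the law obtained from $\bi$ by switching $l$ groups chosen uniformly without replacement, and let $\Delta=\sum_la_l\mu_l$. Then $\|\Delta\|_1\leq1$ and $\Delta(\bi)=a_0>2B\delta$. The margins of $\mu_l$ are affine in $l$, so those of $\Delta$ vanish. Apart from the fixed density of the ungrouped coordinates, $c_{\mu_l}=\sum_s\binom lsH_s$, where $H_0=\prod_m h_m$. By \eqref{eq:dual},
$$\|c_\Delta\|_1\leq\sum_{s=r}^D\binom Ds\|H_s\|_1\leq\sum_{s=r}^D\left\{eDt\left(\frac2s+\frac{7B}{\sqrt{sK}}\right)\right\}^s.$$
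Since $s\geq\epsilon K$, \eqref{eq:Dt} bounds the braces by $32eA_0(2\epsilon+7B\epsilon^{3/2})$, which is at most $1/2$ for small $\epsilon$. Lemma \ref{lem:twopoint} yields $n^*(\bi,\delta)\geq2^r\geq2^{\epsilon K}$.
\end{proof}

\subsection{Recovering all probabilities}

Algorithm \ref{algo:prune} passes from one probability to all of them. It is the standard pruning procedure of population recovery \cite{DRWY}.

\begin{algorithm}[ht]
\KwIn{Estimators of $\Pr(I_1=i_1,\dots,I_m=i_m)$ for all prefixes, accuracy $\delta$}
\KwOut{An estimate of $f$}
\nl Start with the list containing the empty prefix\;
\nl \For{$m=1,\dots,d$}{
\nl Extend each listed prefix in the $k$ possible ways\;
\nl Keep the extensions whose estimated probability exceeds $\delta/2$\;}
\nl Return the estimates on the final list, and zero elsewhere.
\caption{Recovery of the latent pmf}\label{algo:prune}
\end{algorithm}

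\begin{corollary}\label{cor:all}
The bounds of Theorem \ref{thm:main} hold for $\log n^*(\delta)$, with $K$ replaced by $\max_{\bi}K(\bi,\delta)$ and with $\log\log(3d)$ added to the upper bounds.
\end{corollary}
\begin{proof}
The lower bound is immediate. The upper bounds of Theorem \ref{thm:main} were proved without using $d\geq2$, so they apply to every prefix, with accuracy $\delta/4$. At most $4kd/\delta$ prefixes have a parent of probability greater than $\delta/4$. Taking medians over $O(\log(kd/\delta))$ batches, all of them are estimated within $\delta/4$ with probability at least $0.9$. On this event, by induction, the algorithm examines no other prefix, and each discarded prefix has probability at most $3\delta/4$.
\end{proof}

\section{GFGM and Coxian copulas}\label{sec:gfgm}

From now on, all coordinates share the same kernel and the same latent margin. Constants and $\delta_0$ may depend on them.

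\subsection{Effect of the shape parameter}

Let $\lambda_0>\dots>\lambda_{k-1}=1$, and let $Y_0,\dots,Y_{k-1}$ be independent exponential random variables with these rates. The Coxian-$k$ kernel takes $g_a$ to be the density of $\exp(-Y_0-\dots-Y_a)$, with weights $\pi_a=\lambda_a^{-1}\prod_{l<a}(1-1/\lambda_l)$; see \cite{Buc} for this representation of the exponential distribution. The choice $k=2$ and $\lambda_0=1/(1-p)$ gives \eqref{eq:gfgm}, while $\lambda_a=k-a$ gives Bernstein copulas. The behaviour of a convolution of exponential densities at zero and at infinity shows that
\begin{equation}\label{eq:shape}
g_a(u)\asymp u^{\lambda_a-1}(1-u)^a,\qquad0<u<1.
\end{equation}
Hence these densities are linearly independent, and Assumptions \ref{as:basic} and \ref{as:moment} hold.

\begin{theorem}\label{thm:gfgm}
Let $d\geq2$ and $\delta\leq\delta_0$.
\begin{enumerate}
\item For GFGM copulas with common shape $p$, we have $\log n^*(\delta)\asymp R_p$, where
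$$R_p=\begin{cases}L+(dL^2)^{1/3},&p<1/2,\\[4pt] L+\left(\dfrac{dL^2}{\log(e+d/L)}\right)^{1/3},&p\geq1/2.\end{cases}$$
\item For every Coxian-$k$ kernel with $k\geq3$, we have $\log n^*(\delta)\asymp L+(dL^2)^{1/3}$.
\item For every Coxian-$k$ kernel with $k\geq2$ and $\lambda_0>2\lambda_1$, we have
$$\log n^*(\boldsymbol0,\delta)\asymp L+d^\kappa L^{1-\kappa},\qquad\kappa=\frac{\lambda_1}{\lambda_0+\lambda_1}.$$
In particular, $\kappa=(1-p)/(2-p)$ for GFGM copulas with $p>1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We compute $v$ for small $t$. If $\int_Sg_b\leq t/2$, then the Cauchy--Schwarz inequality on $S^c$ gives
\begin{equation}\label{eq:cs}
v(a,b,t)\geq\frac{t^2}{4}\left(\int_{S^c}\frac{g_b^2}{g_a}\right)^{-1}.
\end{equation}

First, let $k=2$. For $\psi(u)=\min\{1,x/(1-u)\}$ and small $x$, \eqref{eq:shape} gives
$$E_0[\psi]\asymp x\log(1/x),\qquad E_1[\psi]\lesssim x,\qquad E_1[\psi^2]\lesssim x^2\log(1/x).$$
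Taking $x$ to be a large multiple of $t/\log(1/t)$ shows that $v(1,t)\lesssim t^2/\log(1/t)$. The reverse inequality follows from \eqref{eq:cs} with $S=(1-\epsilon t,1)$ and $\epsilon$ small. If $p\geq1/2$, then $g_0(u)\lesssim u$, and the test $\min(1,x/u)$ likewise gives $v(0,t)\lesssim t^2/\log(1/t)$. If $p<1/2$, then $\int g_1^2/g_0<\infty$, so $v(0,t)\asymp t^2$ by \eqref{eq:vupper} and \eqref{eq:cs}.

Second, if $k\geq3$, then $g_1^2/g_2\asymp u^{2\lambda_1-\lambda_2-1}$ is integrable. Thus $v(2,t)\asymp t^2$, which is the largest order allowed by \eqref{eq:vupper}.

Third, let $\lambda_0>2\lambda_1$. The test $1_{(0,x)}$, with $x$ a large multiple of $t^{1/\lambda_1}$, has advantage at least $t$ for every $b\geq1$. It gives $v(0,t)\lesssim t^{\lambda_0/\lambda_1}$. The reverse inequality follows from \eqref{eq:cs} with $b=1$ and $S=(0,\epsilon t^{1/\lambda_1})$.

It remains to balance the two terms of \eqref{eq:K}. If $d\lesssim L$, the infimum has order $L$. Otherwise, for $v\asymp t^m$, they balance at $t\asymp(L/d)^{1/(m+1)}$. For $v\asymp t^2/\log(1/t)$, they balance at $t^3\asymp(L/d)\log(d/L)$. Theorem \ref{thm:main} and Corollary \ref{cor:all} give the stated rates, which absorb the term $\log\log(3d)$.
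\end{proof}

\begin{remark}
For a GFGM copula, $g_0(1)=1/(1-p)$ and $g_1(1)=0$. Therefore
$$\lim_{x\downarrow0}x^{-d}\Pr(U_1>1-x,\dots,U_d>1-x)=(1-p)^{-d}f(\boldsymbol0).$$
The third part of Theorem \ref{thm:gfgm} thus concerns the normalized coefficient of the joint upper tail. As $p$ ranges over $(1/2,1)$, the exponent of $d$ takes every value in $(0,1/3)$.
\end{remark}

\subsection{Unknown margins and unknown shape}

In applications, neither the margins nor the shape is known. The shape is not even identifiable under independence, where every $p$ gives the same copula, so some lower limit on $\delta$ is necessary. The next result rests on the fact that an atom that is not exponentially small forces enough dependence to identify $p$.

\begin{theorem}\label{thm:ranks}
Fix $0<p_-\leq p_+<1$. There are positive constants $c_0$, $\delta_0$ and $A$ with the following property. Suppose that $e^{-c_0d}\leq\delta\leq\delta_0$, and that the observations have unknown continuous margins and a GFGM copula with an unknown common shape $p\in[p_-,p_+]$. Then an estimator based on the ranks of $\lceil\exp(AR_{p_-})\rceil$ observations satisfies $\max_{\bi}|\hat f(\bi)-f(\bi)|\leq\delta$ with probability at least $3/4$. This is optimal up to the value of $A$.
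\end{theorem}
\begin{proof}
Optimality follows from Theorem \ref{thm:gfgm} with $p=p_-$. Write $R=R_{p_-}$, and note that $R\gtrsim L\log(e+d/L)+\log d$. Let $\eta=e^{-A_1R}$, where the constant $A_1$ is chosen last. We split the sample into three parts, each of size $e^{O(R)}$.

\emph{Margins.} Use the first part to compute the empirical marginal distribution functions. By the Dvoretzky--Kiefer--Wolfowitz inequality, they are all within $\eta$ of the true ones with probability at least $0.99$. Condition on such a first part, and apply these functions to the other observations. The resulting variable $\tilde U_j$ depends on the data only through ranks, is a function of $U_j$, and satisfies $|\tilde U_j-U_j|\leq\eta$.

\emph{A large atom forces dependence.} Let $\ell=\lceil L\rceil+1$, $Z_j=(I_j-p)/\sqrt{p(1-p)}$ and $Z_S=\prod_{j\in S}Z_j$. Suppose that $f(\bi)>\delta$, and put $Y=\sum_j(2i_j-1)Z_j$. On $\{\bI=\bi\}$, we have $Y\geq c_1d$ for a constant $c_1>0$. If the $I_j$ were independent, Hoeffding's inequality would bound the moment of order $2\ell$ of $Y$ by $(A_2\ell d)^\ell$. For $c_0$ small, this is at most $e^{-\ell}(c_1d)^{2\ell}$. Hence $E[Y^{2\ell}]$ exceeds its value under independence by at least $\delta(c_1d)^{2\ell}/2$.

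Each power of $Z_j$ is affine in $Z_j$. Thus $Y^{2\ell}$ is a linear combination of the $Z_S$ with $|S|\leq2\ell$, whose coefficients have absolute sum at most $(A_3d)^{2\ell}$. The constant term is the value under independence. It follows that $|E[Z_S]|\geq e^{-O(L)}$ for some $S$ with $1\leq|S|\leq2\ell$. Since $E[U_j-1/2\mid I_j]=(p-I_j)/(4-2p)$, there is a constant $A_4$ such that
$$M_S=E\Big[\prod_{j\in S}(U_j-1/2)\Big]\qquad\text{satisfies}\qquad|M_S|\geq\mu:=e^{-A_4L}.$$

\emph{Shape.} Define $M_S'$ by replacing the first factor $U_j-1/2$ by $U_j^2-1/3$. The conditional means of both factors are multiples of $I_j-p$. Comparing them at $I_j=0$ gives
\begin{equation}\label{eq:ratio}
M_S'=\frac{4(2-p)}{3(3-2p)}M_S.
\end{equation}
There are $e^{O(R)}$ sets of size at most $2\ell$. By Hoeffding's inequality, the second part of the sample estimates all the corresponding $M_S$ and $M_S'$ within $5\ell\eta$, with probability at least $0.99$. For $A_1$ large, $5\ell\eta\leq\mu\sqrt\eta/4$.

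If all estimates of $|M_S|$, for nonempty $S$, are less than $\mu/2$, then no atom exceeds $\delta$, and we return $\hat f=0$. Otherwise, take the set with the largest estimate, and choose $\hat p\in[p_-,p_+]$ to best match the estimated ratio in \eqref{eq:ratio}. That ratio has a derivative bounded away from zero, so $|\hat p-p|\lesssim\sqrt\eta$.

\emph{Recovery.} Condition on the second part as well. Build scores for the shape $\hat p$ by Lemma \ref{lem:score}. If $p_-<1/2$, use the tests $t(B+\chi_b)$ with affine $\chi_b$. If $p_-\geq1/2$, use the two truncated tests in the proof of Theorem \ref{thm:gfgm}, whose bounds are uniform over $[1/2,p_+]$. Choose $t$ as in that proof. The scores are monotone and bounded by one, and after scaling they have a common gain $\tau$ with $V+L/\tau\lesssim R$.

Apply \eqref{eq:T} to the $\tilde U_j$, with $D=\lceil(L+3)/\tau\rceil$. The densities $g_a$ are bounded and are Lipschitz in $p$ for the $L^1$ norm. Since the scores are monotone, the conditional mean and second absolute moment of each factor differ from their values in Proposition \ref{prop:one} by at most $\varepsilon\lesssim\sqrt\eta$, on the disc used there. The nominal means have modulus at most one. Hence
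$$|E[T]-f(\bi)|\leq e^{-3}\delta+8^D\{(1+\varepsilon)^d-1\},\qquad E[T^2]\leq64^De^{3V+d\varepsilon}.$$
For $A_1$ large, the bias is at most $\delta/8$ and $E[T^2]\leq e^{O(R)}$. The same holds for every prefix. Running Algorithm \ref{algo:prune} on the third part, as in Corollary \ref{cor:all}, completes the proof.
\end{proof}

\section{Kernels with unequal supports}\label{sec:supports}

If the densities have different supports, an observation can exclude a state with certainty. For two states, this removes the dependence on the dimension. For more states, a stronger property is needed. In this section, $\bar n(d,\delta)=\max_{\bi}n^*(\bi,\delta)$.

\subsection{Dimension-free recovery}

\begin{definition}
A state $a$ is \emph{evenly excluded} if there is a bounded real function $\psi_a$ that vanishes on $\{g_a>0\}$ and satisfies $E_b[\psi_a]=1$ for every $b\neq a$.
\end{definition}

\begin{theorem}\label{thm:free}
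If every state is evenly excluded, then $\log\bar n(d,\delta)\asymp L$ for all $d\geq2$ and $\delta\leq\delta_0$. Otherwise, $\bar n(d,\delta)\to\infty$ as $d\to\infty$, for every $\delta\leq\delta_0$.
\end{theorem}
\begin{proof}
In the first case, for a small constant $\tau$, the functions $\tau\psi_a$ are scores with common gain $\tau$ and $V=0$. Proposition \ref{prop:one} gives the upper bound, and Theorem \ref{thm:main} the lower bound.

Suppose that $a$ is not evenly excluded. As $\psi$ ranges over the bounded functions that vanish on $\{g_a>0\}$, the vectors $(E_b[\psi])_{b\neq a}$ form a subspace that does not contain $(1,\dots,1)$. Hence there is a signed measure $\nu$ on $\mathcal A\setminus\{a\}$, of total mass one, that is orthogonal to this subspace. The function $\sigma=\sum_b\nu_bg_b-g_a$ then integrates to zero and vanishes almost everywhere on $\{g_a=0\}$.

Let $\omega=1+\|\nu\|_1\geq2$. For $2\leq r\leq d/2$, let $\Delta_r$ be the average of
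$$\omega^{-r}(\nu-e_a)^{\otimes r}\otimes e_a^{\otimes(d-r)}$$
over all permutations of the coordinates. Its margins vanish, $\|\Delta_r\|_1\leq1$ and $|\Delta_r(a,\dots,a)|=\omega^{-r}$. By Lemma \ref{lem:sym},
\begin{equation}\label{eq:Dr}
\|c_{\Delta_r}\|_1\leq\left(\alpha+\beta\sqrt{2r/d}\right)^r
\end{equation}
for any decomposition of $\sigma$ with parameters $\alpha$ and $\beta$. Truncating and recentring $\sigma/g_a$ makes $\alpha$ arbitrarily small with $\beta$ finite. Thus $\|c_{\Delta_2}\|_1\to0$, and Lemma \ref{lem:twopoint} applies when $2B\delta<\omega^{-2}$.
\end{proof}

\subsection{Step densities}

If the $g_a$ are step functions, the model is a channel with a finite output alphabet, and we obtain a complete classification. The support of $g_a$ means the set $\{g_a>0\}$, up to null sets.

\begin{theorem}\label{thm:three}
Let $g_0,\dots,g_{k-1}$ be linearly independent step densities. Exactly one of the following cases occurs, and the rate holds for all $d\geq2$ and $\delta\leq\delta_0$.
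\begin{enumerate}
\item Every state is evenly excluded. Then $\log\bar n(d,\delta)\asymp L$.
\item Some state is not evenly excluded, but no support is contained in that of another state. Then $\log\bar n(d,\delta)\asymp L\log(e+d/L)$.
\item Some support is contained in that of another state. Then $\log\bar n(d,\delta)\asymp L+(dL^2)^{1/3}$.
\end{enumerate}
The second case cannot occur if $k=2$.
\end{theorem}
\begin{proof}
If the support of $g_b$ lies in that of $g_a$, then $a$ is not evenly excluded. The cases are therefore exclusive, and the first is Theorem \ref{thm:free}.

In the third case, $\int g_b^2/g_a<\infty$, so $v(a,t)\asymp t^2$ by \eqref{eq:vupper} and \eqref{eq:cs}. Theorem \ref{thm:main} gives the lower bound. For the upper bound, the functions $\tau\sum_{b\neq i_j}\chi_b$ are scores for small $\tau$, with common gain $\tau$ and $V\lesssim d\tau^2$. Apply Proposition \ref{prop:one} with $\tau\asymp\min\{1,(L/d)^{1/3}\}$.

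In the second case, the tests $1_{\{g_a=0\}}$ show that $v(a,t)=0$ for all $a$ and small $t$. Hence $K\asymp L$, and \eqref{eq:general} gives the upper bound. For the lower bound, use $\Delta_r$ from the previous proof, with $r=\lfloor L/(2\log\omega)\rfloor$. For small $\delta_0$, we have $r\geq2$ and $\omega^{-r}\geq\sqrt\delta>2B\delta$. Since the densities are step functions, \eqref{eq:Dr} holds with $\alpha=0$ and a finite $\beta$. If $d/L$ exceeds a large constant, Lemma \ref{lem:twopoint} gives $\log\bar n(d,\delta)\gtrsim L\log(d/L)$. Otherwise, the bound $\log\bar n(d,\delta)\gtrsim L$ suffices.

Finally, if $k=2$ and the supports are not nested, a multiple of $1_{\{g_a=0\}}$ shows that $a$ is evenly excluded.
\end{proof}

\begin{example}
Let $k=3$ and divide $[0,1]$ into three equal intervals. Let $g_0$ spread the masses $(x_0,x_1,x_2)$ uniformly over them, and let $g_1$ and $g_2$ be its cyclic shifts, with weights $1/3$. The choices $(0,1/2,1/2)$, $(0,1/3,2/3)$ and $(1/6,1/3,1/2)$ fall respectively in the first, second and third cases. The first two kernels have the same supports, yet only the first allows recovery with a sample size that is bounded in $d$.
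\end{example}

\section{Conclusion}\label{sec:conclusion}

We have determined how much data is needed to interpret a high-dimensional copula through its latent probabilities. Under Assumption \ref{as:basic}, the order of the logarithm of the sample complexity reduces to a univariate calculation for two-state models and for models satisfying Assumption \ref{as:moment}. This covers GFGM copulas, their Coxian extensions and Bernstein copulas. At a fixed accuracy, these three families need far fewer than $2^d$ observations, but more than any polynomial in $d$. Structural restrictions on the latent pmf are therefore necessary for recovery from samples of polynomial size.

Two questions remain open. We have not identified the constants in the exponents. Further, for kernels with three or more states that are covered by neither Assumption \ref{as:moment} nor the rates of Section \ref{sec:supports}, the two sides of \eqref{eq:general} may differ by a logarithmic factor. Theorem \ref{thm:three} shows that the pairwise quantities $v(a,b,t)$ do not by themselves give the right order there.

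\end{document}
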